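\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.05in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\newcommand{\bn}{\bar\nu}

\title[Irreversible reinsurance beyond the diffusion approximation]{Irreversible reinsurance with a fixed cost: barrier strategies beyond the diffusion approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An insurer may sign one perpetual reinsurance treaty, at a time of its choice and against a fixed cost $K$, and minimizes expected discounted capital injections. Federico, Ferrari and Torrente proved that, in the diffusion approximation, it is optimal to sign when the surplus reaches a barrier. We treat the Cram\'er--Lundberg model itself and optimize over all per-claim treaties. The best retention then depends on the surplus at signing. We identify a barrier strategy through scale functions and prove that it is optimal from every initial surplus once $K$ exceeds a threshold. This holds for the standard light- and heavy-tailed claim laws, including those with infinite variance. For an arbitrary claim law with finite variance, the threshold is $O(n^{-1/2})$ along the diffusion scaling, so the barrier structure is exact before the limit is taken. A threshold is needed, since the reinsurance region can have arbitrarily many components. In two further models, one of which contains the diffusion model, a barrier is optimal for every $K$.
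\end{abstract}

\maketitle

\noindent\textbf{Keywords}: reinsurance; fixed cost; capital injections; Cram\'er--Lundberg model; optimal stopping.

\smallskip
\noindent\textbf{MSC2020 subject classification}: 91G05, 60G40, 60G51.

\section{Introduction}

A reinsurance treaty is expensive to negotiate and hard to undo, so an insurer has to decide when to buy cover as well as how much. Fixed costs are combined with an implementation delay in \cite{EY}, with exponential utility in \cite{BC}, and with excess-of-loss cover in \cite{LZY}. Irreversible purchases are modelled by singular controls in \cite{YPW}. To our knowledge, all these works use diffusion dynamics. Discounted capital injections were proposed as a criterion for reinsurance by Eisenberg and Schmidli, who allow costless changes of the retention, in a diffusion model \cite{ES09} and in the classical model \cite{ES11}.

The closest work to ours is that of Federico, Ferrari and Torrente \cite{FFT}. Their insurer pays a fixed cost $K$ for one perpetual treaty and minimizes capital injections in the diffusion approximation of the Cram\'er--Lundberg model. They show that one retention is best at all surplus levels, and that it should be bought when the surplus first reaches a barrier \cite[Theorems 3.2 and 3.6]{FFT}. The approximation removes the individual large claims against which cover is bought, and it requires a finite variance. It can also change the form of the solution. In the dividend problem, barriers may fail to be optimal once claims are jumps \cite{AM}, and the standard sufficient condition is a shape restriction on the claim law \cite{Loe}. Approximation results such as \cite{CY} give near-optimality of the diffusion barrier, which is weaker than exact optimality of a barrier.

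In this paper we study the problem of \cite{FFT} with jumps. The retention and the timing can no longer be chosen one after the other, and the obstacle of the stopping problem is a minimum over treaties, in general without closed form. We first obtain, for any menu of treaties, a barrier $x^*$ that is optimal when the initial surplus is below it (Theorem \ref{th:gen}). This step uses the ratio method of Beibel and Lerche \cite{BL}; see \cite{AMR} for its use with downward jumps. The difficulty lies above $x^*$. A claim can throw the surplus back below the barrier, and this gives a reason to wait that a diffusion does not have. General methods such as \cite{AMR,EK} require information on the generator applied to the obstacle, and obtaining such information is the main task here.

Our main results concern the Cram\'er--Lundberg model with all per-claim treaties available. Under a nondegeneracy condition, signing at once is optimal at every sufficiently large surplus, for any claim law and any $K$. Under a mild tail condition, the barrier strategy is optimal from every initial surplus when $K\ge K_0$ (Theorem \ref{th:large}). In the diffusion scaling with $n$ times as many claims, the same holds for any claim law with finite variance, all large $n$ and all fixed costs of at least $K_1/\sqrt n$. The barrier and the retention converge to those of \cite{FFT} (Theorem \ref{th:scale}). Neither a density nor a shape restriction is assumed. The constants $K_0$ and $K_1$ are not explicit. We also show that the theorem of \cite{FFT} remains true for every $K$ if one adds arbitrary large claims that the treaty cedes in full (Theorem \ref{th:BR}).

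Two examples show what else changes. For exponential claims and proportional reinsurance we solve the problem for every $K$, and find that the barrier is positive even when $K=0$. For claims of constant size, the reinsurance region can have arbitrarily many components. Thus the conclusion of \cite{FFT} is false in the Cram\'er--Lundberg model without some restriction.

Section \ref{sec:form} sets up the model, Section \ref{sec:sol} states the solution, and Section \ref{sec:ex} contains the examples. The longer proofs are in the appendix.

\section{Problem Formulation}\label{sec:form}

Let $B$ be a Brownian motion and let $\sum_{i\le N_t}\xi_i$ be an independent compound Poisson process, with the augmented filtration they generate. The L\'evy measure $\nu$ of the claims lives on $(0,\infty)$, has mass $\lambda\ge0$, and satisfies $\int z\,\nu(dz)=\lambda\mu<\infty$. Put $\bn(z):=\nu((z,\infty))$. Without reinsurance, the surplus before and after capital injections is
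\[
\widehat X_t=x+ct+\sigma B_t-\sum_{i\le N_t}\xi_i,\qquad X_t=\widehat X_t+I_t,\qquad I_t=\sup_{s\le t}[-\widehat X_s]^+ .
\]
We assume $\sigma\ge0$, $\sigma+\lambda>0$ and $m:=c-\lambda\mu>0$.

Treaties are indexed by $b$ in a compact interval $\mathcal B\subset[0,\infty]$. Under treaty $b$ the surplus has the increments of
\[
Y^b_t=c_bt+\sigma_bB_t-\sum_{i\le N_t}r(\xi_i,b),
\]
where $0\le r(z,b)\le z$, and $c_b$, $\sigma_b$ and $r(z,b)$ are continuous in $b$. A policy consists of a stopping time $\tau\le\infty$ and an $\mathcal F_\tau$-measurable choice $b_\tau\in\mathcal B$. At time $\tau$ the cost $K\ge0$ is taken from the surplus, and treaty $b_\tau$ applies ever after. Let $I^{\tau,b_\tau}$ be the minimal injections that keep the resulting surplus nonnegative. The value function is
\[
U(x):=\inf_{(\tau,b_\tau)}\E_x\int_{[0,\infty)}e^{-\rho t}\,dI_t^{\tau,b_\tau},\qquad x\ge0,
\]
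where $\rho>0$. The integral equals $\rho\int_0^\infty e^{-\rho t}I_t^{\tau,b_\tau}dt$. By pathwise comparison, $U$ is therefore nonincreasing and $1$-Lipschitz in $x$, and nondecreasing in $K$.

We single out three specifications.
\begin{itemize}
\item[(BR)] \emph{Brownian retained risk}: $r\equiv0$, and for each $b$ either $\sigma_b>0$ or $c_b<0$. The model of \cite{FFT}, with any of its retention functions, is of this type with $\nu=0$.
\item[(CL)] \emph{The Cram\'er--Lundberg model}: $\sigma=\sigma_b=0$ and, for loadings $\theta>\eta>0$,
\[
c=(1+\eta)\lambda\mu,\qquad c_b=c-(1+\theta)\int(z-r(z,b))\,\nu(dz).
\]
\item[(XL)] Model (CL) with $r(z,b)=z\wedge b$ and $\mathcal B=[0,\infty]$.
\end{itemize}

\section{Solution to the problem}\label{sec:sol}

We reduce the problem to optimal stopping in Section \ref{sec:ref}, study the best treaty at a given surplus in Section \ref{sec:level}, and determine the signing time in Section \ref{sec:time}.

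\subsection{Reformulation of the problem}\label{sec:ref}

Let $\mathbf e$ be an independent exponential time of rate $\rho$, and put $M_b:=\sup_{t\le\mathbf e}(-Y_t^b)$. Running treaty $b$ from surplus $y\in\R$ costs
\[
G_b(y)=\E(M_b-y)^+ ,
\]
which is jointly continuous in $(b,y)$. Write $M$ and $G$ for the corresponding objects without reinsurance, and set
\[
g(y):=\min_{b\in\mathcal B}G_b(y),\qquad f(x):=G(x)-g(x-K).
\]
Let $b(y)$ be the smallest minimizer. Note that $g(y)=g(0)-y$ for $y\le0$. As in \cite[Section 3.1]{FFT}, the strong Markov property shows that $b_\tau=b(X_\tau-K)$ is the best choice at $\tau$, and that
\begin{equation}\label{eq:OS}
U(x)=\inf_\tau\E_x\Big[\int_{[0,\tau]}e^{-\rho t}dI_t+e^{-\rho\tau}g(X_\tau-K)\Big]=G(x)-\sup_\tau\E_x\big[e^{-\rho\tau}f(X_\tau)\big].
\end{equation}
The function $f$ is continuous and vanishes at infinity, and $X$ is a Feller process. Hence the entry time of $X$ into the closed \emph{reinsurance region}
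\[
\cR:=\{x\ge0:\ U(x)=g(x-K)\}
\]
is optimal \cite[Chapter 3]{Sh}.

We use the following facts from fluctuation theory; see \cite[Chapter 8]{Kyp} and \cite{KKR,Pis}. Let $\psi(s):=\log\E_0e^{s\widehat X_1}$, and let $\Phi>0$ solve $\psi(\Phi)=\rho$. The scale function $W$ vanishes on $(-\infty,0)$, is increasing and locally Lipschitz on $[0,\infty)$, and has Laplace transform $1/(\psi(s)-\rho)$ for $s>\Phi$. The function $e^{-\Phi x}W(x)$ has a finite positive limit at infinity. If $\sigma>0$, then $W(0)=0$ and $W\in C^1([0,\infty))$. Put $Z(x):=1+\rho\int_0^xW$ and $\tau_a:=\inf\{t:X_t\ge a\}$. Then $e^{-\rho t}Z(X_t)$ is a martingale, and
\begin{equation}\label{eq:G}
\E_xe^{-\rho\tau_a}=\frac{Z(x)}{Z(a)}\quad(0\le x\le a),\qquad G(x)=\frac{Z(x)}\Phi-\frac m\rho-\int_0^xZ\quad(x\in\R).
\end{equation}
Let $T^+$ and $T^-$ be the first passage times of $\widehat X$ above $a$ and below $0$. For $0\le x\le a$ we have $\E_xe^{-\rho T^+}=e^{-\Phi(a-x)}$ and
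\begin{equation}\label{eq:exit}
\begin{aligned}
P_+(x)&:=\E_x[e^{-\rho T^+};T^+<T^-]=W(x)/W(a),\\
P_-(x)&:=\E_x[e^{-\rho T^-};T^-<T^+]=Z(x)-Z(a)P_+(x).
\end{aligned}
\end{equation}
Finally, $(\cL-\rho)Z=(\cL-\rho)G=0$ on $(0,\infty)$, where
\[
\cL v(x):=\tfrac12\sigma^2v''(x)+cv'(x)+\int[v(x-z)-v(x)]\,\nu(dz).
\]
We write $\cL_b$ for the generator of $Y^b$.

\begin{lemma}\label{lem:ver}
Let $v:\R\to\R$ be $1$-Lipschitz, and bounded on $[0,\infty)$. If $\sigma>0$, assume also that $v'$ is locally Lipschitz on $[0,\infty)$. If $(\cL-\rho)v\ge0$ a.e.\ on $(0,\infty)$, then for all $x\ge0$ and all stopping times $\tau$,
\[
v(x)\le\E_x\Big[\int_{[0,\tau]}e^{-\rho t}dI_t+e^{-\rho\tau}v(X_\tau)\Big].
\]
In particular $v\le G$, and $v\le U$ if $v\le g(\cdot-K)$. Likewise, in model {\rm(CL)}, $v\le G_b$ if $v\in C^1(\R)$ and $(\cL_b-\rho)v\ge0$ on $[0,\infty)$.
\end{lemma}

\begin{proof}
Apply It\^o's formula to $e^{-\rho t}v(X_t)+\int_{[0,t]}e^{-\rho s}dI_s$. Since $v$ is $1$-Lipschitz, a claim $z$ changes $v(X)+I$ by at least $v(X_{t-}-z)-v(X_{t-})$, and continuous injections contribute $(1+v'(0))\,dI\ge0$. The process $X$ spends no time in Lebesgue null sets. We thus obtain a bounded-below local submartingale that is dominated by an integrable variable, and optional sampling applies. The proof for $Y^b$ is the same, with no exceptional set.
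\end{proof}

\subsection{Optimal reinsurance}\label{sec:level}

The next statement is the classical convex order argument of Ohlin \cite{Ohl}. It shows that solving (XL) solves the problem in which every per-claim treaty is on offer.

\begin{proposition}\label{prop:XL}
In model {\rm(CL)}, let $r$ be any measurable function with $0\le r(z)\le z$, and let $G_r$ be its cost. There is an excess-of-loss treaty $b\in[0,\infty]$ with $G_b\le G_r$ on $\R$.
\end{proposition}

\begin{proof}
Choose $b$ with $\E(\xi_1\wedge b)=\E r(\xi_1)$, so that the premiums agree. For $t<b$ we have $\xi_1\wedge b\wedge t\ge r(\xi_1)\wedge t$, and for $t\ge b$ we have $(\xi_1\wedge b-t)^+=0$. Hence $\xi_1\wedge b$ precedes $r(\xi_1)$ in convex order. Given $\mathbf e$ and the arrival times, the injection up to $\mathbf e$ is a convex function of finitely many independent retained claims. Replace these one at a time.
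\end{proof}

In the rest of this subsection we work in model (XL). With $\delta:=(\theta-\eta)\lambda\mu$,
\begin{equation}\label{eq:kappa}
\kappa_b(s):=\log\E e^{-sY_1^b}=-c_bs+\int(e^{s(z\wedge b)}-1)\,\nu(dz)=\delta s+s\int_0^b(e^{sz}-1-\theta)\bn(z)\,dz .
\end{equation}
For $b<\infty$, let $R_b$ be the positive root of $\kappa_b(s)=\rho$. For fixed $s>0$, the last expression is minimal at $b=\log(1+\theta)/s$. Therefore $R_b$ is maximal at $b^*$, with value $R^*$, where
\begin{equation}\label{eq:Rstar}
\delta-\int_0^\infty(1+\theta-e^{R^*z})^+\bn(z)\,dz=\frac\rho{R^*},\qquad b^*=\frac{\log(1+\theta)}{R^*}.
\end{equation}
The first equation has a unique positive root by monotonicity. This is the discounted form of the familiar rule for maximizing the adjustment coefficient \cite{Wat}. If $\bn(b^*)>0$, then $\kappa_b(R^*)>\rho$ for all $b\ne b^*$, including $b=\infty$.

For $\beta<\infty$, put $\phi_\beta(x):=e^{-R_\beta(x+\beta)}/R_\beta$ for $x\ge-\beta$, and extend it to the left with slope $-1$. Write $\phi:=\phi_{b^*}$.

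\begin{lemma}\label{lem:lund}
\begin{enumerate}[(i)]
\item For $b<\infty$ and $y\ge0$, we have $e^{-R_b(y+b)}\le\PP(M_b>y)\le e^{-R_by}$.
\item If $\beta<\infty$ lies in the closed interval with endpoints $b$ and $b^*$, then $(\cL_b-\rho)\phi_\beta\ge0$ on $[0,\infty)$, and $G_b\ge\phi_\beta$.
\end{enumerate}
In particular $g\ge\phi$, and $g(y)\le e^{-R^*y}/R^*$ for $y\ge0$.
\end{lemma}

\begin{proof} See Appendix. \end{proof}

We consider two regimes.

\smallskip
\noindent\textbf{Regime I.} The parameters are fixed, $\bn(b^*)>0$ and $c_{b^*}\ne0$. We set $\eps:=1$.

\smallskip
The first condition says that treaty $b^*$ cedes something. It is the analogue of the assumption $1\notin\mathcal B^*$ in \cite{FFT}, and it is automatic for unbounded claims. The second excludes at most one value of $\rho$, since $b^*$ is strictly decreasing in $\rho$ and $b\mapsto c_b$ has a single zero.

\smallskip
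\noindent\textbf{Regime II.} The measure $\nu$ is fixed, $\int z^2\nu(dz)<\infty$, and $(\eta,\theta,\rho)=(\eps\eta_0,\eps\theta_0,\eps^2\rho_0)$ with $\eps\downarrow0$. We assume $\bn(b_D)>0$, where
\[
(\theta_0-\eta_0)\lambda\mu-\int_0^\infty(\theta_0-R_Dz)^+\bn(z)\,dz=\frac{\rho_0}{R_D},\qquad b_D=\frac{\theta_0}{R_D}.
\]

Multiplying money by $\eps$ and time by $\eps^2$ turns Regime II into the usual diffusion scaling. With $n=\eps^{-2}$, claims $\xi_i/\sqrt n$ then arrive at rate $n\lambda$, the discount rate is $\rho_0$, and the fixed cost is $K/\sqrt n$. The limit is the excess-of-loss model of \cite{FFT}, whose optimal retention is $b_D$. The condition $\bn(b_D)>0$ is exactly their standing assumption. By \eqref{eq:Rstar}, $R^*/\eps\to R_D$ and $b^*\to b_D$.

The next result gives second-order control of the obstacle, although the minimizing treaty moves with the surplus.

\begin{proposition}\label{prop:reg}
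Let $\zeta>0$. There is $y_0$ such that the following holds in Regime I, and for all small $\eps$ in Regime II. For $y\ge y_0$ the minimizer $b(y)$ is unique and $|b(y)-b^*|\le\zeta$. The function $g$ is $C^1$ on $[y_0,\infty)$, and $H:=-g'/g$ satisfies
\[
H(y)=\frac{\PP(M_{b(y)}>y)}{g(y)},\qquad|H(y)-R^*|\le\zeta\eps,\qquad|H(y)-H(y')|\le\zeta\eps^2|y-y'|
\]
for $y,y'\ge y_0$. In Regime II, the bound $|b(y)-b^*|\le\zeta$ holds for all $y\ge0$.
\end{proposition}

\begin{proof} See Appendix. \end{proof}

\subsection{Optimal reinsurance timing}\label{sec:time}

We return to the general model and put
\[
\Lambda:=\sup_{x\ge0}\frac{f(x)}{Z(x)}\ \ge0 .
\]
When $\Lambda>0$, let $x^*$ be the smallest maximizer, and let $y^*:=x^*-K$.

\begin{theorem}\label{th:gen}
If $\Lambda=0$, it is optimal never to reinsure. If $\Lambda>0$, then:
\begin{enumerate}[(i)]
\item for $0\le x\le x^*$ the policy $(\tau_{x^*},b(y^*))$ is optimal and $U(x)=G(x)-\Lambda Z(x)$; moreover, $x^*=\min\cR$;
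\item $y^*\ge0$, and $y^*$ is nondecreasing in $K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $f\le\Lambda Z$, optional sampling gives $\E_x[e^{-\rho\tau}f(X_\tau)]\le\Lambda Z(x)$. If $\Lambda=0$, equality holds for $\tau=\infty$. If $a\ge x$ is any maximizer of $f/Z$, equality holds for $\tau_a$ by \eqref{eq:G}. As $f<\Lambda Z$ on $[0,x^*)$, this proves (i).

The function $g(\cdot-K)$ has slope $-1$ below $K$. By Dynkin's formula, waiting until $\tau_K$ from $x<K$ costs
\[
g(x-K)-\E_x\int_0^{\tau_K}e^{-\rho t}\big(m+\rho g(X_t-K)\big)dt<g(x-K).
\]
Hence $x^*\ge K$. Next, indicate the fixed cost by a subscript and let $h>0$. Using the same policy in both problems gives $U_{K+h}(x+h)\le U_K(x)\le g(x-K)$. Thus $x+h\in\cR_{K+h}$ implies $x\in\cR_K$, which proves (ii).
\end{proof}

We say that the \emph{barrier property} holds if $\Lambda>0$ and $\cR=[x^*,\infty)$. In that case, from every initial surplus $x$, it is optimal to sign treaty $b((x\vee x^*)-K)$ at time $\tau_{x^*}$. The value function is then the restriction to $[0,\infty)$ of
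\begin{equation}\label{eq:u}
u(x):=\begin{cases}G(x)-\Lambda Z(x),&x\le x^*,\\ g(x-K),&x\ge x^*.\end{cases}
\end{equation}

\begin{theorem}\label{th:BR}
In model {\rm(BR)}, let $R$ be the maximum over $b$ of the positive root of $\frac12\sigma_b^2s^2-c_bs=\rho$. Assume $\frac12\sigma^2R^2-mR>\rho$. Then the barrier property holds for every $K\ge0$, whatever the measure $\nu$. If $\nu=0$, then $x^*$ is the only maximizer of $f/Z$.
\end{theorem}

\begin{proof} See Appendix. \end{proof}

For $\nu=0$ the hypothesis is the condition $1\notin\mathcal B^*$ of \cite{FFT}, and $f'Z=fZ'$ is their free-boundary equation. So Theorem \ref{th:BR} contains \cite[Theorem 3.6]{FFT}. The next two theorems are our main results.

\begin{theorem}\label{th:large}
Consider model {\rm(XL)} in Regime I.
\begin{enumerate}[(i)]
\item For every $K\ge0$ we have $\Lambda>0$, and $[x_1,\infty)\subset\cR\subset[x^*,\infty)$ for some finite $x_1$.
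\item Assume one of the following:
\begin{enumerate}[(a)]
\item $R^*(1/\Phi-m/\rho)>1$;
\item Cram\'er's condition: $\kappa_\infty(\alpha)=\rho$ and $\int ze^{\alpha z}\nu(dz)<\infty$ for some $\alpha>0$;
\item the claims are unbounded, and their mean excess $\int_z^\infty\bn(t)\,dt/\bn(z)$ tends to infinity.
\end{enumerate}
Then there is $K_0<\infty$ such that the barrier property holds for all $K\ge K_0$. Moreover, $y^*\to\infty$ and $b(y^*)\to b^*$ as $K\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof} See Appendix. \end{proof}

Condition (b) covers all bounded and all gamma claims. Condition (c) covers lognormal and heavy-tailed Weibull claims, and Pareto claims of any index greater than $1$.

\begin{theorem}\label{th:scale}
Consider model {\rm(XL)} in Regime II.
\begin{enumerate}[(i)]
\item There are $K_1<\infty$ and $\eps_1>0$ such that the barrier property holds for all $\eps\le\eps_1$ and all $K\ge K_1$.
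\item If $\eps\to0$ and $\eps K\to\widehat K\in[0,\infty)$, then $b(y^*)\to b_D$, and $\eps x^*$ converges to the optimal barrier of the diffusion model with fixed cost $\widehat K$.
\end{enumerate}
\end{theorem}

\begin{proof} See Appendix. \end{proof}

In particular, for each positive fixed cost in the excess-of-loss model of \cite{FFT}, a barrier is exactly optimal in the $n$-th approximating Cram\'er--Lundberg model for all large $n$.

\section{Examples and Illustrations}\label{sec:ex}

\subsection{Proportional reinsurance}

Take model (CL) with $\nu(dz)=\lambda e^{-z}dz$, $r(z,b)=bz$ and $\mathcal B=[0,1]$. The roots of $cs^2+(\lambda+\rho-c)s=\rho$ are $-\Phi$ and a number $R_1\in(0,1)$. Put $q_1:=1/(1-R_1)$, $q_*:=\sqrt{1+\theta}$, and
\[
R(q):=\frac{\rho/\lambda+(q-1)(1+\theta-q)/q}{\theta-\eta},\qquad\Upsilon(q):=\frac{(\theta-\eta)q}{q^2-q_*^2}-\frac1{R(q)} .
\]

\begin{proposition}\label{prop:exp}
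Assume $1+\rho/\lambda\le q_*<q_1$. For $y\ge0$, let $q=q_1$ if $y\le\Upsilon(q_1)$, and otherwise let $q$ be the unique root of $\Upsilon(q)=y$ in $(q_*,q_1)$. Then
\[
b(y)=\frac{q-1}{qR(q)},\qquad g(y)=\frac{e^{-R(q)y}}{qR(q)} .
\]
For every $K\ge0$ the barrier property holds and $x^*>K$.
\end{proposition}

\begin{proof} See Appendix. \end{proof}

Thus the retention depends on the surplus at signing, and an insurer with little capital waits even if signing is free. Neither happens in the diffusion model.

\subsection{Excess-of-loss reinsurance}

The restriction on $K$ in Theorem \ref{th:large}(ii) cannot be removed.

\begin{proposition}\label{prop:bands}
For every integer $N_0\ge1$ there are $K>0$ and a model {\rm(XL)} in Regime I, with all claims equal to $1$, in which $\cR$ has at least $N_0$ bounded connected components.
\end{proposition}

\begin{proof} See Appendix. \end{proof}

For such claims, excess-of-loss and proportional treaties coincide, so the example applies to both families.

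\appendix
\section{Proofs}

\subsection*{Proof of Lemma \ref{lem:lund}}

Let $T$ be the first passage time of $-Y^b$ above $y$. The martingale $e^{-\rho t-R_bY_t^b}$ is bounded up to $T$ and tends to $0$ on $\{T=\infty\}$. Since $y\le-Y_T^b\le y+b$ and $\PP(M_b>y)=\E e^{-\rho T}$, optional stopping gives (i).

If $\beta\le b^*$, then $\beta R_\beta\le b^*R^*=\log(1+\theta)$. If $\beta\ge b^*$, then $\beta R_\beta\ge\log(1+\theta)$. Indeed, otherwise \eqref{eq:kappa} gives $\kappa_{b^*}(R_\beta)\ge\kappa_\beta(R_\beta)=\rho$, so $R_\beta\ge R^*$ and $\beta R_\beta\ge b^*R^*$, a contradiction. Now write
\[
\cL_b\phi_\beta(x)=-\delta\phi_\beta'(x)+\int_0^b\big[(1+\theta)\phi_\beta'(x)-\phi_\beta'(x-z)\big]\bn(z)\,dz,\qquad x\ge0 .
\]
The bracket is nondecreasing in $z$, and at $z=\beta$ it has the sign of $e^{\beta R_\beta}-1-\theta$. Hence $\cL_b\phi_\beta\ge\cL_\beta\phi_\beta=\rho\phi_\beta$ on $[0,\infty)$ for the stated values of $b$. Lemma \ref{lem:ver} completes the proof. \qed

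\subsection*{Proof of Proposition \ref{prop:reg}}

The pair $(\eps,b)$ will be close to a base point $(\eps_\circ,b_\circ)$. This is $(1,b^*)$ in Regime I, where $\eps$ stays equal to $1$, and $(0,b_D)$ in Regime II. Take $0<b_1<b_\circ<b_2$ with $\bn(b_2)>0$. We shall shrink this interval finitely many times. In Regime I write $(\eta_0,\theta_0,\rho_0)=(\eta,\theta,\rho)$. The function
\[
\tilde\kappa(s):=\eps^{-2}\kappa_b(\eps s)=(\theta_0-\eta_0)\lambda\mu s+s\int_0^b\Big(\frac{e^{\eps sz}-1}\eps-\theta_0\Big)\bn(z)\,dz
\]
extends smoothly in $(\eps,s)$ to $\eps=0$, where it is quadratic in $s$. Let $-\Phi_b$ be the negative root of $\kappa_b=\rho$ if $c_b>0$, and put $1/\Phi_b:=0$ if $c_b<0$. Near the base point, $c_b$ is bounded away from $0$. The numbers $\tilde R:=R_b/\eps$ and, when finite, $-\Phi_b/\eps$ are simple roots of $\tilde\kappa=\rho_0$. They are continuous in $(\eps,b)$ up to $\eps=0$.

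\smallskip\noindent\textbf{Step 1: localization.}
There is $\gamma>0$, independent of small $\eps$, with $R_{b_1}\vee R_{b_2}\le(1-\gamma)R^*$. For $b\notin(b_1,b_2)$ and $y\ge0$, Lemma \ref{lem:lund} gives
\[
G_b(y)/g(y)\ge(1-\gamma)^{-1}\exp\big(R^*(\gamma y-b_2)\big).
\]
So all minimizers lie in $(b_1,b_2)$ when $y\ge b_2/\gamma$. In Regime II this holds for all $y\ge0$ once $\eps$ is small, because $R^*\to0$.

\smallskip\noindent\textbf{Step 2: an expansion of $G_b$.}
Put $\chi:=\kappa_b-\rho$. This entire function is jointly continuous in $(\eps,b,s)$, also at $\eps=0$. For $0<\Re s<R_b$, the Wiener--Hopf factorization \cite[Chapters 6 and 8]{Kyp} reads $\E e^{sM_b}=-\rho(1+s/\Phi_b)/\chi(s)$. When $c_b<0$ this is immediate, since $M_b=-Y^b_{\mathbf e}$. Also $\int_\R e^{sy}G_b(y)\,dy=s^{-2}\E e^{sM_b}$. Fourier inversion gives
\begin{equation}\label{eq:inv}
G_b(y)=-\frac1{2\pi i}\int_{\Re s=s_1}\frac{\rho(1+s/\Phi_b)}{s^2\chi(s)}e^{-sy}\,ds,\qquad0<s_1<R_b .
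\end{equation}

Let $s_\circ:=R^*$ in Regime I and $s_\circ:=0$ in Regime II. At the base point, $s_\circ$ is a simple zero of $\chi$ in Regime I and a double zero in Regime II. There is no other zero of the form $s_\circ+iv$. Indeed, the real part of the equation forces $e^{iv(z\wedge b)}=1$ for $\nu$-a.e.\ $z$, and the imaginary part then gives $c_bv=0$.

For $0<d\le1/(2b_2)$ let
\[
\mathcal D:=\{s:\ s_\circ-d\le\Re s\le s_\circ+d+d\log(1+|\Im s|)\}.
\]
On $\mathcal D$ we have $|\chi(s)+c_bs|\le C(1+|\Im s|)^{1/2}$, with $C$ independent of $d$. Hence $|\chi|\ge1$ on $\mathcal D$ for large $|\Im s|$, uniformly in $d$ and near the base point. Fix $d$ so small that, at the base point, $s_\circ$ is the only zero in $\mathcal D$. By continuity and Rouch\'e's theorem, near the base point $|\chi|$ is bounded below on $\partial\mathcal D$, and the only zeros in $\mathcal D$ are $R_b$ and, in Regime II, $-\Phi_b$. We may assume $R_b\le s_\circ+d/2$.

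Take $s_1$ just below $R_b$ and move the contour in \eqref{eq:inv} to the right boundary $\mathcal C$ of $\mathcal D$. The horizontal connecting pieces vanish in the limit, since they have logarithmic length and the integrand is $O(1/|s|)$ there. Only the pole $R_b$ is crossed, so
\[
G_b(y)=A_be^{-R_by}+\mathcal E,\qquad A_b=\frac{\rho(1+R_b/\Phi_b)}{R_b^2\,\kappa_b'(R_b)},
\]
where $\mathcal E$ is the expression in \eqref{eq:inv} with the integral taken along $\mathcal C$.

We now use $t:=\int_0^b\bn(z)\,dz$ as the parameter. This change of variable is bi-Lipschitz on $[b_1,b_2]$, and
\begin{equation}\label{eq:der}
\tilde\kappa_t=s\Big(\frac{e^{\eps sb}-1}\eps-\theta_0\Big),\qquad\tilde\kappa_{tt}=\frac{s^2e^{\eps sb}}{\bn(b)}\quad\text{a.e.}
\end{equation}
All functions of $(t,y)$ below are $C^1$ with locally Lipschitz gradient, and second derivatives are understood a.e. Consider $\tilde R$, $\eps/\Phi_b$ and
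\[
A_bR_b=\frac{\rho_0(1+\tilde R\,\eps/\Phi_b)}{\tilde R\,\tilde\kappa_s(\tilde R)} .
\]
By implicit differentiation, their first $t$-derivatives are continuous in $(\eps,b)$, and their second $t$-derivatives have the form $P+Q/\bn(b)$ with $P,Q$ continuous in $(\eps,b)$. At $\eps=0$ the function $\tilde\kappa$ is quadratic, which gives $A_bR_b\equiv1$. Therefore $\partial_t^2\log(A_bR_b)$ is bounded in Regime I, and tends to $0$ uniformly in Regime II.

On $\mathcal C$ we have $|e^{-sy}|=e^{-(s_\circ+d)y}(1+|\Im s|)^{-dy}$. The rest of the integrand and its first two $t$-derivatives are bounded by $\eps$ times a fixed polynomial in $|s|$. So, for large $y$, the function $\mathcal E$ and its derivatives in $(t,y)$ up to order two are $O(\eps e^{-(s_\circ+d)y})$. Since $A_b$ is of order $1/\eps$, we obtain
\begin{equation}\label{eq:Gamma}
\Gamma(t,y):=\log G_b(y)=-\log(\eps\tilde R)-\eps\tilde Ry+\log(A_bR_b)+E(t,y),
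\end{equation}
where $E$ and its derivatives up to order two are $O(\eps^2e^{-dy/3})$.

\smallskip\noindent\textbf{Step 3: the minimizer.}
We have $\tilde R_t=-\tilde\kappa_t/\tilde\kappa_s$, which vanishes at the base point, and
\[
\tilde R_{tt}=-\big(\tilde\kappa_{tt}+2\tilde\kappa_{ts}\tilde R_t+\tilde\kappa_{ss}\tilde R_t^2\big)/\tilde\kappa_s .
\]
By \eqref{eq:der}, $\tilde\kappa_{tt}\ge\tilde R^2/\lambda$ at $s=\tilde R$. Hence $-\tilde R_{tt}$ is bounded below by a positive constant near the base point. From \eqref{eq:Gamma},
\[
\Gamma_{tt}\ge-\tilde R_{tt}(1/\tilde R+\eps y)+\partial_t^2\log(A_bR_b)+E_{tt}\ge k>0
\]
for large $y$ and, in Regime II, small $\eps$.

Let $\zeta'>0$. Shrinking the neighbourhood and increasing $y_0$ does not affect $k$. In this way we can arrange that, for $y\ge y_0$,
\[
|\Gamma_y+R^*|\le\zeta'\eps,\qquad|\Gamma_{ty}|\le\zeta'\eps,\qquad|\Gamma_{yy}|\le\zeta'\eps^2 .
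\]
Apply Step 1 to the final interval. The minimizer $t(y)$ is then interior and unique. The equation $\Gamma_t(t(y),y)=0$ shows that it is Lipschitz with constant $\zeta'\eps/k$. By the envelope theorem, $g$ is $C^1$ and $H(y)=-\Gamma_y(t(y),y)$. This function is Lipschitz with constant $(\zeta'+\zeta'^2/k)\eps^2$. Taking $\zeta'$ small completes the proof. \qed

\subsection*{Two inequalities below the barrier}

Assume $\Lambda>0$, write $a:=x^*$, and let $u$ be given by \eqref{eq:u}. Put $p:=-u'$ (right derivative) and $\ell:=(\cL-\rho)u$. The function $u$ is the cost of the barrier policy. It is nonincreasing and $1$-Lipschitz, it satisfies $u\le g(\cdot-K)$, and $\ell=0$ on $(0,a)$. By Lemma \ref{lem:ver}, whose smoothness requirement will be met, the barrier property follows once we show
\begin{equation}\label{eq:goal}
\ell\ge0\quad\text{on }(a,\infty).
\end{equation}
From \eqref{eq:G} we get
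\begin{equation}\label{eq:p}
p(x)=Z(x)-(m+\rho U(0))W(x),\qquad x<a .
\end{equation}

\begin{lemma}\label{lem:w}
Suppose that $a>0$, and that $g$ is positive and differentiable at $y^*$. Put $R:=-g'(y^*)/g(y^*)$ and $w:=Ru-p$. Then $u$ is differentiable at $a$, $w(a)=0$, and for $x\le a$:
\begin{enumerate}[(i)]
\item $p(x)\ge p(a)e^{-\Phi(a-x)}$;
\item $w(x)\ge0$, provided that $RU(0)\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
The nonnegative function $\Lambda Z-f$ vanishes at $a$, so its derivative vanishes there. This gives the first two assertions. For $x<0$ we have $p(x)=1\ge p(a)$ and $u(x)\ge U(0)$, so (i) and (ii) hold. Let $0\le x\le a$. By \eqref{eq:exit} and \eqref{eq:p},
\[
p(x)=p(a)P_+(x)+P_-(x)\ge p(a)\,\E_xe^{-\rho(T^+\wedge T^-)}\ge p(a)e^{-\Phi(a-x)} .
\]
The Markov property at $T^+\wedge T^-$ gives $u(x)\ge u(a)P_+(x)+U(0)P_-(x)$. Combining this with the identity for $p$ yields $w(x)\ge(RU(0)-1)P_-(x)$.
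\end{proof}

\subsection*{Proof of Theorem \ref{th:BR}}

The hypothesis forces $\sigma>0$. Let $g_s(x):=e^{-sx}/s$ for $x\ge0$, and $g_s(x):=1/s-x$ for $x<0$. Each $M_b$ is exponential, with rate the positive root of $\frac12\sigma_b^2s^2-c_bs=\rho$. Hence $g=g_R$.

Let $R'<R$ be the positive root of $\frac12\sigma^2s^2-ms=\rho$. Convexity gives $\cL g_s\ge\frac12\sigma^2g_s''+mg_s'$, so $(\cL-\rho)g_s\ge0$ on $(0,\infty)$ for $s\ge R'$. Lemma \ref{lem:ver} now gives $G\ge g_{R'}$, whence $\Lambda>0$, and also $U\ge g$. This settles the case $K=0$, with $x^*=0$.

Let $K>0$. Then $a>0$ and $RU(0)\ge Rg(0)=1$. By Lemma \ref{lem:w}, $w\ge0$ on $(-\infty,a]$, while $w=0$ on $[a,\infty)$. Therefore
\[
\ell(a+)=\tfrac12\sigma^2\big(u''(a+)-u''(a-)\big)=-\tfrac12\sigma^2w'(a-)\ge0 .
\]
For a.e.\ $x>a$ we also have $\ell'(x)+R\ell(x)=\int w(x-z)\,\nu(dz)\ge0$. This proves \eqref{eq:goal}.

If $a'>a$ is another maximizer of $f/Z$, the proof of Theorem \ref{th:gen} gives $u=G-\Lambda Z$ on $[a,a']$, so $\ell=0$ on $(a,a')$. For $\nu=0$ this is impossible, since then $\ell=(\frac12\sigma^2R^2-mR-\rho)u>0$ above $a$. \qed

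\subsection*{Proof of Theorem \ref{th:large}(i)}

By Lemma \ref{lem:lund}, $G\ge\phi_\beta$ for any finite $\beta>b^*$. Since $R_\beta<R^*$ and $g(y)\le e^{-R^*y}/R^*$, we have $f(x)>0$ for large $x$. Thus $\Lambda>0$. This argument also applies in Regime II.

Since $\kappa_\infty(R^*)>\rho$, there are $L<\infty$ and $\gamma\in(0,R^*/2)$ with
\begin{equation}\label{eq:half}
-c(R^*+\gamma)+\int\big(e^{(R^*-2\gamma)(z\wedge L)}-1\big)\nu(dz)>\rho .
\end{equation}
Take $y_0\ge0$ from Proposition \ref{prop:reg} with $\zeta=\gamma$, and put $v_1(x):=g(x-K)e^{-\gamma(x_1-x)^+}$. Choose $x_1>K+y_0$ so large that $v_1<\phi$ on $[K+y_0,K+y_0+L]$. Define $v:=\phi$ on $(-\infty,K+y_0]$, and $v:=\phi\vee v_1$ beyond. Then $v$ is nonincreasing and $1$-Lipschitz. It satisfies $v\le g(\cdot-K)$, with equality on $[x_1,\infty)$.

At a.e.\ $x>0$ with $v(x)=\phi(x)$, we have $(\cL-\rho)v\ge(\cL-\rho)\phi\ge0$. If $v(x)>\phi(x)$, then $x>K+y_0+L$. In this case
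\[
v'(x)\ge-(R^*+\gamma)v(x),\qquad v(x-z)\ge v_1(x-z\wedge L)\ge v(x)e^{(R^*-2\gamma)(z\wedge L)},
\]
so $(\cL-\rho)v(x)\ge0$ by \eqref{eq:half}. Lemma \ref{lem:ver} gives $v\le U$, and hence $[x_1,\infty)\subset\cR$. \qed

\subsection*{Proof of Theorems \ref{th:large}(ii) and \ref{th:scale}}

Steps 1--4 apply in both regimes, with $\eps$ small in Regime II. In these steps, $k$ and $C$ denote positive constants that do not depend on $K$, on $\eps$, or on the small number $\zeta$.

\smallskip\noindent\textbf{Step 1: a truncated exponent.}
Let $\bar z:=\sup\{z:\bn(z)>0\}$. For $0<L<\bar z$ put
\[
c^L:=c-\int_L^\infty e^{-\Phi z}\bn(z)\,dz\in(0,c],\qquad\kappa^L(s):=-c^Ls+\int(e^{s(z\wedge L)}-1)\,\nu(dz).
\]
In Regime I, $\kappa^L(R^*)\to\kappa_\infty(R^*)>\rho$ as $L\uparrow\bar z$. In Regime II, $\eps^{-2}\psi(\eps s)\to\eta_0\lambda\mu s+\frac12s^2\int z^2\nu(dz)$, so $\Phi/\eps$ has a positive limit $\Phi_D$. By dominated convergence, locally uniformly in $s$,
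\[
\eps^{-2}\kappa^L(\eps s)\to s^2\int_0^Lz\bn(z)\,dz-s\Phi_D\int_L^\infty z\bn(z)\,dz-\eta_0\lambda\mu s .
\]
At $s=R_D$ and as $L\uparrow\bar z$, the right side tends to $\rho_0+R_D\int_{b_D}^\infty(R_Dz-\theta_0)\bn(z)\,dz>\rho_0$. In both regimes we can therefore fix $L<\bar z$ such that, for small $\zeta$,
\begin{equation}\label{eq:gap}
\kappa^L(s)-\rho\ge k\eps^2\qquad\text{whenever }|s-R^*|\le\zeta\eps .
\end{equation}
Fix also $s_0\in(0,L]$ and $L'<\infty$ with $\nu((L+s_0,L'])>0$. Let $y_0=y_0(\zeta)$ be given by Proposition \ref{prop:reg}. In Steps 2--4 we assume
\begin{equation}\label{eq:ylarge}
y^*>y_0\vee L',
\end{equation}
and we use $R=H(y^*)$ and $w$ as in Lemma \ref{lem:w}. Then $u\in C^1((0,\infty))$, so $\ell$ is continuous there and $\ell(a)=0$.

\smallskip\noindent\textbf{Step 2: far from the barrier.}
For small $\zeta$ we have $g''=(H^2-H')g\ge0$ on $[y_0,\infty)$, so $p$ is nonincreasing on $[a,\infty)$. With Lemma \ref{lem:w}(i), this gives $p(x-z)\ge p(x)e^{-\Phi z}$ for $x\ge a$ and $z\ge0$. Since
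\[
\int[u(x-z)-u(x-z\wedge L)]\,\nu(dz)=\int_L^\infty p(x-z)\bn(z)\,dz,
\]
we obtain
\begin{equation}\label{eq:trunc}
\ell(x)\ge\int[u(x-z\wedge L)-u(x)]\,\nu(dz)-c^Lp(x)-\rho u(x),\qquad x\ge a .
\end{equation}
Let $x\ge a+L$, and let $h$ be the minimum of $H(\cdot-K)$ on $[x-L,x]$. Then $u(x-z\wedge L)\ge u(x)e^{h(z\wedge L)}$ and $p(x)\le(h+L\zeta\eps^2)u(x)$. By \eqref{eq:gap} and \eqref{eq:trunc}, $\ell(x)\ge(k-cL\zeta)\eps^2u(x)$. This is nonnegative for small $\zeta$.

\smallskip\noindent\textbf{Step 3: near the barrier.}
For a.e.\ $x>0$,
\begin{equation}\label{eq:dl}
\ell'(x)+R\ell(x)=cw'(x)-(\lambda+\rho)w(x)+\int w(x-z)\,\nu(dz).
\end{equation}
On $[a,a+L]$ we have $w=(R-H(\cdot-K))u$, so $|w|+|w'|\le C\zeta\eps^2u(a)$ there. Hence, for a.e.\ $s\in[0,L]$,
\[
(\ell'+R\ell)(a+s)\ge J(s)-C\zeta\eps^2u(a),\qquad J(s):=\int_{(s,\infty)}w(a+s-z)\,\nu(dz).
\]
Suppose that
\begin{equation}\label{eq:J}
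J\ge0\ \text{ on }[0,L],\qquad J\ge k\eps^2u(a)\ \text{ on }[0,s_0].
\end{equation}
Integration then gives $e^{Rs}\ell(a+s)\ge\eps^2u(a)\,[k(s\wedge s_0)-C\zeta s]$. For small $\zeta$ this is nonnegative on $[0,L]$. So, for a sufficiently small fixed $\zeta$, conditions \eqref{eq:ylarge} and \eqref{eq:J} imply \eqref{eq:goal}.

\smallskip\noindent\textbf{Step 4: \eqref{eq:J} holds if $RU(0)\ge1$.}
By Lemma \ref{lem:w}(ii), $w\ge0$ on $(-\infty,a]$, so $J\ge0$. For $0\le z\le L$,
\[
u(a-z)=e^{Rz}u(a)-\int_0^ze^{R(z-t)}w(a-t)\,dt .
\]
Insert this in \eqref{eq:trunc} at $x=a$, where $\ell(a)=0$ and $p(a)=Ru(a)$. The result is
\[
\lambda e^{RL}\int_0^Lw(a-t)\,dt\ge(\kappa^L(R)-\rho)u(a)\ge k\eps^2u(a).
\]
So $w\ge k\eps^2u(a)$ at some point of $[a-L,a]$. On $(0,a)$ we have $\ell=0$, and \eqref{eq:dl} gives $cw'\le(\lambda+\rho)w$. By Gronwall's inequality, $w\ge k\eps^2u(a)$ on all of $[a-L',a-L]$, with a smaller $k$. This interval contains $a+s-z$ for $s\in[0,s_0]$ and $z\in(L+s_0,L']$, and \eqref{eq:J} follows.

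\smallskip\noindent\textbf{Step 5: proof of Theorem \ref{th:large}(ii).}
Since $f(a)>0$ and $a\ge K$, we have $\phi(y^*)\le g(y^*)<G(K)$ and $\Lambda\le G(K)$. As $K\to\infty$, it follows that $y^*\to\infty$, $b(y^*)\to b^*$, $R\to R^*$ and $U(0)\to G(0)=1/\Phi-m/\rho$. In particular \eqref{eq:ylarge} holds for large $K$. Under (a), Step 4 finishes the proof.

Put $F(x):=\PP(M>x)=-G'(x)$. We claim that under (b) or (c) there is $\alpha\in[0,R^*)$ with
\begin{equation}\label{eq:tail}
F(x)/G(x)\to\alpha,\qquad\bn(x)/G(x)\to0\qquad(x\to\infty).
\end{equation}
Under (b), the discounted Cram\'er--Lundberg approximation \cite{GS} states that $e^{\alpha x}F(x)$ has a finite positive limit. Also $\bn(x)=o(e^{-\alpha x})$, and $\alpha<R^*$ because $\kappa_\infty(R^*)>\rho$.

Under (c), put $\Pi(x):=\int_x^\infty\bn$. Its logarithmic derivative tends to $0$, and considering the first claim shows that $G(x)\ge k\Pi(x+c)$. Hence $\bn=o(G)$, and $G$ decays more slowly than any exponential. Given $\gamma>0$, choose $A$ with $\bn\le\gamma\Pi$ on $[A,\infty)$, and let $\xi$ be the first claim exceeding $A$. Then $\PP(\xi>t)\le\gamma\E(\xi-t)^+$ for all real $t$. Split the supremum at the arrival of this claim to write $M=M'\vee(M''+\xi)$, with $M''=-\infty$ if it arrives after $\mathbf e$. The variable $\xi$ is independent of $M''$. The variable $M'$ involves only claims of size at most $A$, so its tail is exponentially bounded, as in Lemma \ref{lem:lund}(i). Thus $F(x)\le\PP(M'>x)+\gamma G(x)$, which proves \eqref{eq:tail} with $\alpha=0$.

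Let $V:=RZ+\rho W$. This function is nondecreasing, and $V(a-t)/V(a)\to e^{-\Phi t}$ as $K\to\infty$. On $(-\infty,a]$ we have $w=RG-F-\Lambda V$. Since $w(a)=0$,
\[
w(x)=(RG-F)(x)-(RG-F)(a)\,V(x)/V(a).
\]
Fix $\gamma\in(0,R^*-\alpha)$. By \eqref{eq:tail} and the monotonicity of $G$, there is $x_0$ such that for large $K$,
\[
w(x)\ge G(a)\big[(R^*-\alpha)(1-V(x)/V(a))-2\gamma\big],\qquad x_0\le x\le a .
\]
Below $x_0$ we use $w\ge-1$. For all $s\in[0,L]$ this gives
\[
\frac{J(s)}{G(a)}\ge(R^*-\alpha)\int_{(L,a-x_0]}\Big(1-\frac{V(a+L-z)}{V(a)}\Big)\nu(dz)-2\lambda\gamma-\frac{\bn(a-x_0)}{G(a)} .
\]
The last term tends to $0$ by \eqref{eq:tail}, because $G(a-x_0)/G(a)\to e^{\alpha x_0}$. The integral tends to $\int(1-e^{-\Phi(z-L)^+})\,\nu(dz)>0$. Taking $\gamma$ small and using $G(a)\ge u(a)$, we obtain \eqref{eq:J} for large $K$, with $k$ independent of $\zeta$.

\smallskip\noindent\textbf{Step 6: proof of Theorem \ref{th:scale}(ii).}
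The convergence of $b(y^*)$ follows from Proposition \ref{prop:reg}. The Laplace transform of $\eps W(\cdot/\eps)$ is $1/(\eps^{-2}\psi(\eps s)-\rho_0)$. It converges to the transform of the scale function of the diffusion model. By the continuity theorem and \eqref{eq:G}, $Z(\cdot/\eps)$ and $\eps G(\cdot/\eps)$ converge locally uniformly to their diffusion counterparts. For $G$ the convergence is uniform on $[0,\infty)$, since these functions and their limit decrease to $0$. By Lemma \ref{lem:lund}, $\eps g(\cdot/\eps)\to g_{R_D}$ uniformly, with $g_s$ as in the proof of Theorem \ref{th:BR}.

Hence $\eps(f/Z)(\cdot/\eps)$ converges uniformly on $[0,\infty)$ to the ratio $f/Z$ of the diffusion model with cost $\widehat K$. That ratio vanishes at infinity. By Theorem \ref{th:BR}, it has a positive maximum, attained at a single point. So $\eps x^*$ converges to this point, which is $0$ when $\widehat K=0$.

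\smallskip\noindent\textbf{Step 7: proof of Theorem \ref{th:scale}(i).}
Fix $\zeta$ as required by Steps 2--4, and hence $y_0$. For small $\eps$ we have $b(y)\le2b_D$ for all $y\ge0$, so Lemma \ref{lem:lund} gives
\begin{equation}\label{eq:low}
\PP(M_{b(y)}>y)\ge e^{-R^*(y+2b_D)},\qquad y\ge0 .
\end{equation}
Consequently, for small $\eps$,
\begin{equation}\label{eq:invH}
1/H(y)\le e^{2R^*b_D}/R^*\le1/R^*+3b_D,\qquad y\ge y_0 .
\end{equation}
Now keep $K>0$ fixed and let $\eps\to0$. By Step 6, $\eps a\to0$ and $Z(a)\to1$.

First we bound $y^*$. The function $G_{b(y^*)}(\cdot-K)-G+\Lambda Z$ is nonnegative and vanishes at $a$, so its right derivative there is nonnegative. By \eqref{eq:p}, \eqref{eq:low} and $Z(a)\le1+\rho aW(a)$,
\[
1-R^*(y^*+2b_D)\le\PP(M_{b(y^*)}>y^*)\le p(a-)\le1-(m-\rho a)W(a).
\]
Here $m=\eps\eta_0\lambda\mu$ and $\rho a=o(\eps)$. Moreover $W(a)\ge W(K)\to W^\circ(K)$, where $W^\circ$ is the scale function with Laplace transform $1/\int(e^{-sz}-1+sz)\,\nu(dz)$. It is unbounded, because this denominator is $o(s)$ as $s\downarrow0$. Therefore
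\[
\liminf_{\eps\to0}y^*\ge\eta_0\lambda\mu W^\circ(K)/R_D-2b_D,
\]
and the right side tends to infinity with $K$.

Next we bound $U(0)$. Apply Lemma \ref{lem:ver} to $\phi$ and the optimal time $\tau_a$, and use $g\ge\phi$. This gives
\[
U(0)\ge\phi(0)+\frac{\phi(y^*)-\phi(a)}{Z(a)}\ge\frac1{R^*}-b^*+\frac{Ke^{-R^*(a+b^*)}}{Z(a)}=\frac1{R^*}-b_D+K+o(1).
\]

We can thus choose $K_1>4b_D$, and then $\eps_1$, such that \eqref{eq:ylarge} and $U(0)\ge1/R^*+3b_D$ hold for $K=K_1$ and all $\eps\le\eps_1$. Both $y^*$ and $U(0)$ are nondecreasing in $K$, so these inequalities hold for all $K\ge K_1$. By \eqref{eq:invH} we have $RU(0)\ge1$, and Steps 2--4 give the barrier property. \qed

\subsection*{Proof of Proposition \ref{prop:exp}}

For $b\in(0,1]$, let $R_b\in(0,1/b)$ solve $-c_bs+\lambda bs/(1-bs)=\rho$, and put $q=1/(1-bR_b)$. Substitution gives $R_b=R(q)$, $c_bR_b=\lambda(q-1)-\rho$, and
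\[
\frac{\theta-\eta}b=\frac\rho\lambda\,\frac q{q-1}+1+\theta-q .
\]
So $b\mapsto q$ is an increasing bijection onto $(1,q_1]$, and $c_b>0$ for $q>q_*$. For these $q$ the overshoots are exponential, and optional stopping gives $G_b(y)=e^{-R(q)y}/(qR(q))$ for $y\ge0$. Moreover,
\[
R'(q)=-\frac{q^2-q_*^2}{(\theta-\eta)q^2}<0,\qquad\partial_q\log G_b(y)=-R'(q)\,(y-\Upsilon(q)),
\]
and $\Upsilon$ decreases strictly from $+\infty$ on $(q_*,q_1]$. The stated $q$ is thus a strict local minimizer. It is the unique global one, because $Y^b$ is affine in $b$ and so $G_b(y)$ is convex in $b$. We get $H:=-g'/g=R(q)$ on $(0,\infty)$. Also $\Lambda>0$, since $R(q)>R_1$ on $(q_*,q_1)$.

Let $D:=\Lambda Z-f$, which is nonnegative on $\R$ and vanishes at $a=x^*$. Since $f(a)>0$, we have $b(y^*)<1$, that is, $y^*>\Upsilon(q_1)$. Suppose that $a=K$. Then $(\cL-\rho)g(0+)=(\cL-\rho)D(a+)\ge0$. But $\Upsilon(q)=0$ gives $q=1+(\theta+\rho/\lambda)/2<1+\theta$. So, with $b=b(0)$,
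\[
(\cL-\rho)g(0+)=(\cL-\cL_b)G_b(0+)=\lambda(1-b)\Big(1-\frac{1+\theta}q\Big)<0 .
\]
This contradiction shows that $a>K$. Hence $D'(a)=0$, $D''(a)\ge0$ and $\ell(a)=0$.

For exponential claims, $\ell+\ell'=cu''+(c-\lambda-\rho)u'-\rho u$. Above $a$ this equals $c\,u\,S(\cdot-K)$, where
\[
S:=(H-R_1)(H+\Phi)-H' .
\]
The same differential operator annihilates $G$ and $Z$, so $g(y^*)S(y^*)=D''(a)\ge0$. For $y\ge y^*$,
\[
\frac1{H'}=\frac{\Upsilon'(q)}{R'(q)}=\frac1{H^2}+Q,\qquad Q:=\frac{(\theta-\eta)^2q^2(q^2+q_*^2)}{(q^2-q_*^2)^3},
\]
and both $H$ and $Q$ increase with $y$. The inequality $S\ge0$ is equivalent to
\[
\min\{1,(1-R_1/H)(1+\Phi/H)\}+(H-R_1)(H+\Phi)Q\ge1 .
\]
The first term is a concave function of $1/H$ that is maximal at $0$, so it is nondecreasing in $H$. The second term increases with $y$. Therefore $S\ge0$ on $[y^*,\infty)$, and \eqref{eq:goal} follows. \qed

\subsection*{Proof of Proposition \ref{prop:bands}}

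Put $d:=1/(3N_0+6)$, $\beta:=1-d$ and $K:=d/2$. Take $c=\rho=1$ and $(1+\theta)\lambda=1/d$, and let $\lambda\downarrow0$. Then $\theta>\eta>0$, and $c_b=(b-\beta)/d$ for $b\in[0,1]$. Since $R^*\ge R_\beta=\beta^{-1}\log(1+1/\lambda)$, we have $\limsup b^*\le\beta<1$. Also $b^*\ne\beta$, because $e^{\beta R_\beta}\neq1+\theta$. So the model is in Regime I for small $\lambda$. Below, $k$ denotes positive constants independent of $\lambda$, and $T_n$ is the time of the $n$-th claim.

\smallskip\noindent\textbf{Step 1: $j+K\notin\cR$ for $j=0,\dots,N_0$.}
Let $T$ be the first time in $[0,\mathbf e]$ at which $N_t-t$ equals its maximum $M$. Evaluating $-Y^b_t=N_t-t+(1-b)(t/d-N_t)$ at $T$ gives
\[
G_b(j)\ge G(j)+(1-b)\,\E[T/d-N_T;\,M>j].
\]
On $\{M>j\}$ we have $T=T_n<n-j$ for some $n>j$. Hence
\begin{align*}
\E[N_T;M>j]&\le\sum_{n>j}n\,\frac{(\lambda(n-j))^n}{n!}=\frac{\lambda^{j+1}}{j!}(1+O(\lambda)),\\
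\E[T;M>j]&\ge\E[T_{j+1};\,T_{j+1}<1<\mathbf e]\ge\frac{e^{-1-\lambda}\lambda^{j+1}}{(j+2)\,j!}.
\end{align*}
Since $1/d\ge3(j+2)$ and $3>e$, for small $\lambda$ we get $g(j)=G(j)>G(j+K)\ge U(j+K)$.

\smallskip\noindent\textbf{Step 2: lower bounds.}
Fix $j\ge1$ and $y<j\beta$. We claim that $g(y)\ge k\lambda^j$. Choose $b'\in(0,\beta)$ with $y<jb'$. For $b\le b'$ the drift is at most $c_{b'}<0$, so $G_b(y)\ge k$. For $b\ge b'$, put $h=(jb'-y)/2$. Then $M_b\ge y+h$ on $\{T_j\le h<\mathbf e\}$, so $G_b(y)\ge k\lambda^j$.

Extend $U$ by $U(x):=U(0)-x$ for $x<0$. If $x\ge0$ and $\cR\cap[x,x+h]=\emptyset$, the optimal policy does not sign before $T_1\wedge h$. In that case
\begin{equation}\label{eq:jump}
U(x)\ge e^{-h}(1-e^{-\lambda h})\,U(x+h-1).
\end{equation}
Put $a_0:=0$ and $a_j:=j\beta+K$ for $j\ge1$, so that $a_j-1\le a_{j-1}-d/2$. We show by induction that $U(x)\ge k\lambda^j$ for each fixed $x<a_j$. This is clear for $x<0$. For $0\le x<a_j$, choose $h>0$ with $x+h<a_j$. If $\cR$ meets $[x,x+h]$, monotonicity gives $U(x)\ge g(x+h-K)\ge k\lambda^j$. Otherwise use \eqref{eq:jump} and the induction hypothesis.

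\smallskip\noindent\textbf{Step 3: points of $\cR$.}
Let $1\le j\le N_0$. Signing treaty $\beta$ at once gives $U(a_j)\le\beta\,\E(N_{\mathbf e}-j)^+=O(\lambda^{j+1})$. If $\cR$ missed $[a_j,a_j+d/4]$, then \eqref{eq:jump} and Step 2 would give $U(a_j)\ge k\lambda^j$, which is impossible for small $\lambda$. So $\cR$ meets this interval, which lies inside $(j-1+K,j+K)$. Together with Step 1, this yields $N_0$ distinct bounded components. \qed

\end{document}
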